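\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{The Tradeoff Region of Secure Exact-Repair\\ Regenerating Codes with $k=d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(n,k,d,\ell)$ secure exact-repair regenerating code stores a file on $n$ nodes so that any $k$ nodes recover it, any $d$ nodes can rebuild another node, and the repair data of any $\ell$ nodes reveal nothing about it. We determine the tradeoff region between storage and repair bandwidth for $k=d$, for every $n>d$ and every $\ell<d$, without assuming that the code is linear. The region is the one attained by the secure layered codes of Shao, Liu, Tian and Shen and by the secure determinant codes of Elmahdy, Kleckler and Mohajer. For $\ell\geq1$ it has exactly $\lfloor(\sqrt{1+4\ell d}-1)/(2\ell)\rfloor$ corner points. For $k=d$ we also determine the joint tradeoff between storage, bandwidth and key size. For $k<d$ we obtain an approximation: with $r=d+1-k$ and $N=d+1-\ell$, our inner and outer bounds agree within a factor $1+2r^2/N^2$ whenever $r\leq N/2$.
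\end{abstract}

\section{Introduction}
A distributed storage system must survive the loss of nodes, and it must be able to replace them at a low cost. The regenerating codes of Dimakis et al.~\cite{Dimakis} model both demands. A file is spread over $n$ nodes of capacity $\alpha$, any $k$ of which suffice to read it. A lost node is rebuilt from any $d$ others, each of which sends an amount $\beta$ of data. The repair is \emph{exact} if the new node holds the same data as the old one. The optimal tradeoff between $\alpha$ and $\beta$ under exact repair was recently found for $k=d$ by Tian~\cite{Tian-kd} and for $k=4$ by Mohajer~\cite{Mohajer}. For general parameters it is known within the class of linear codes~\cite{Tian-lin}.

Repair traffic is also a source of leakage. In the $(n,k,d,\ell)$ \emph{secure} exact-repair problem \cite{PRR,SRK,TACB,YSY}, the file must be independent of everything that can be sent to rebuild any $\ell$ nodes. This changes the nature of the tradeoff. Without secrecy, a code can save storage by downloading more. With secrecy, the additional download reaches the eavesdropper and has to be masked, and the mask itself takes up storage.

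In the first cases to be solved \cite{TACB,YSY}, nothing is gained by downloading more, and the region has one corner point. Shao, Liu, Tian and Shen~\cite{SLTS} showed that this is not always so. They constructed a family of secure layered codes for $k=d=n-1$ and proved that the $(7,6,6,1)$ region has two corner points. On this evidence they suggested that corner points disappear gradually as $\ell$ grows, and they asked what the region looks like for small $\ell$. Ye, Liu, Shum and Yeung~\cite{YLSY} then found, for $k=d$, exactly when there is a single corner point. Elmahdy, Kleckler and Mohajer~\cite{EKM} attained the points of~\cite{SLTS} for every $n$ with determinant codes, and posed their optimality among all codes as an open problem \cite[Remark~4]{EKM}.

This paper has two main results.
\begin{itemize}
\item For $k=d$ we determine the \emph{entire} tradeoff region, for all $n>d>\ell$ and for arbitrary, possibly nonlinear, codes. The codes of \cite{SLTS,EKM} are optimal. The number of corner points is the largest integer $m$ with $\ell m^2+m\leq d$. It therefore drops from $d$ to about $\sqrt d$ when the first eavesdropped node is introduced, and then decays like $\sqrt{d/\ell}$. The same codes remain optimal when the size of the random key is counted as a third resource.
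\item For $k<d$ we give an explicit polygonal outer bound, and we show that a dilation of it is achievable. The dilation factor is at most $1+2(d+1-k)^2/(d+1-\ell)^2$ provided that $d+1-k\leq(d+1-\ell)/2$. We do not determine the exact region for $k<d$.
\end{itemize}

The converse reveals the eavesdropped repairs one at a time and follows the entropy that is left in the system, as in~\cite{YLSY}. At every step we use a family of lower bounds, indexed by an integer $s\geq1$, on the \emph{joint} entropy of the messages used in one repair. The member $s=2$ is essentially \cite[Lemma~1]{YLSY}; see also \cite[Lemma~4]{SLTS}. We obtain the whole family by adapting the conditional-copy induction of Tian~\cite{Tian-kd}. His inequality bounds the sum of the individual message entropies, which does not by itself say how much an eavesdropper learns. A comparison lemma then solves the resulting system of difference inequalities and shows that every code is dominated by a mixture of two consecutive layered codes.

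\section{Problem Formulation and Known Results}
Fix integers $n>d\geq k>\ell\geq0$, and write $[a:b]=\{a,\ldots,b\}$. A message $\sM$ and a key $\sK$ are independent and uniform on finite sets, with $B=H(\sM)>0$ and $R=H(\sK)$. Node $i\in[1:n]$ stores a function $\sW_i$ of $(\sM,\sK)$, whose alphabet has log-size $\alpha$. For every node $j$, every $d$-subset $\mathcal B\not\ni j$ and every $i\in\mathcal B$, the repair message $\sS^{\mathcal B}_{i\to j}$ is a function of $\sW_i$, whose alphabet has log-size $\beta$. All these functions are arbitrary. Let $\sS_{\to j}$ be the collection of all messages addressed to $j$. A set in a subscript denotes the corresponding collection of variables. An $(n,k,d,\ell)$ code must satisfy:
\begin{itemize}
\item (message recovery) $H(\sM|\sW_{\mathcal A})=0$ whenever $|\mathcal A|=k$;
\item (node regeneration) $H(\sW_j|\sS^{\mathcal B}_{\mathcal B\to j})=0$ for all $j$ and $\mathcal B$ as above;
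\item (repair secrecy) $I(\sM;\sS_{\to\cE})=0$ whenever $|\cE|=\ell$.
\end{itemize}
The \emph{tradeoff region} $\cR_{n,k,d,\ell}$ is the closure of the set of pairs $(\bar\alpha,\bar\beta)$ such that $\alpha/B\leq\bar\alpha$ and $\beta/B\leq\bar\beta$ for some code. Adding the condition $R/B\leq\bar R$ defines a region $\cR^{\rm key}_{n,k,d,\ell}$ of triples. Both regions are convex, because independent codes can be run side by side (space sharing). By a \emph{corner point} we mean an extreme point.

Throughout the paper we put
\[
N:=d+1-\ell,\qquad r:=d+1-k,
\]
so that $1\leq r<N$. For $t\in[1:N]$ let
\begin{align}
\alpha_t:=\binom{d}{t-1},\quad \beta_t:=\binom{d-1}{t-2},\quad B_t:=(t-1)\binom Nt,\quad R_t:=(t-1)\binom{d+1}{t}-B_t, \label{eq:par}
\end{align}
where $\beta_1=B_1=R_1=0$. For $t\geq2$ let $(\bar\alpha_t,\bar\beta_t,\bar R_t):=(\alpha_t,\beta_t,R_t)/B_t$.

These are the parameters of the secure layered code of~\cite{SLTS} for $k=d=n-1$. Following~\cite{TSAVK}, that code places a single-parity-check codeword on every $t$-subset of the nodes. The eavesdropper learns the codewords whose subsets meet $\cE$, and the other $\binom Nt$ codewords stay hidden. The same pairs $(\bar\alpha_t,\bar\beta_t)$ are achievable for $k=d$ and all $n$ \cite[Theorem~2]{EKM}. The case $t=2$ is the point of Shah, Rashmi and Kumar~\cite{SRK}.

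For $k=d$ and $\ell\geq1$, the point $t=2$ is the only corner point if and only if $\ell\geq\lceil(d-1)/4\rceil$ \cite{YLSY}. For $\ell=1$ and $d\geq6$ the segment joining the points $t=2$ and $t=3$ is optimal, and for $d=6$ there is no further corner point~\cite{SLTS}.

\section{New Results}
For $T\in[2:N]$ define the polygonal region
\[
\cP(T):=\operatorname{conv}\{(\bar\alpha_t,\bar\beta_t):t\in[2:T]\}+\mathbb R_{\geq0}^2,
\]
and let
\[
t^*:=\max\{t\geq2:\ \ell(t-1)^2+(t-1)\leq d\}.
\]
Note that $2\leq t^*\leq N$. The next lemma describes these polygons. The count in it also appears in \cite[Property~3]{EKM}. All lemmas are proved in the Appendix.

\begin{lemma}\label{lem:poly}
The sequences $\bar\beta_t$ and $\bar R_t$ are nondecreasing on $[2:N]$. The sequence $\bar\alpha_t$ is decreasing on $[2:t^*]$ and nondecreasing on $[t^*:N]$. Consequently $\cP(T)=\cP(\min\{T,t^*\})$. The corner points of $\cP(t^*)$ are exactly the points $(\bar\alpha_t,\bar\beta_t)$ with $t\in[2:t^*]$.
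\end{lemma}

\begin{thm}\label{thm:main}
For all $n>d>\ell\geq0$,
\[
\cR_{n,d,d,\ell}=\cP(t^*).
\]
In particular, for $\ell\geq1$ this region has exactly
\[
t^*-1=\left\lfloor\frac{\sqrt{1+4\ell d}-1}{2\ell}\right\rfloor
\]
corner points.
\end{thm}

The case $\ell=0$ is the theorem of~\cite{Tian-kd}. The condition $t^*=2$ reads $4\ell+2>d$, which is the threshold of~\cite{YLSY}. The case $(d,\ell)=(6,1)$ is the region found in~\cite{SLTS}. For $(d,\ell)=(12,1)$, the theorem shows that the three points $(\frac2{11},\frac1{66})$, $(\frac3{20},\frac1{40})$ and $(\frac4{27},\frac1{27})$ constructed in~\cite{SLTS} are precisely the corner points. The table shows the full transition for $k=d=100$.
\begin{center}
\begin{tabular}{c|cccccccc}
$\ell$ & 0&1&2&3&4--6&7--10&11--24&25--99\\\hline
corner points &100&9&6&5&4&3&2&1
\end{tabular}
\end{center}

The proof also gives the amount of randomness that is needed at each point of the region.

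\begin{thm}\label{thm:key}
For all $n>d>\ell\geq0$,
\[
\cR^{\rm key}_{n,d,d,\ell}=\operatorname{conv}\{(\bar\alpha_t,\bar\beta_t,\bar R_t):t\in[2:t^*]\}+\mathbb R^3_{\geq0}.
\]
\end{thm}

We now turn to general $k$. Put
\begin{align}
T:=\min\{t^*,\lceil N/r\rceil\},\qquad
\varepsilon:=\frac{r(r-1)}{N(N-1)},\qquad
\gamma:=\begin{cases}(1-\varepsilon)^{-1},&T=2,\\ (1-4\varepsilon/3)^{-1},&T\geq3.\end{cases}\label{eq:gamma}
\end{align}
If $r\leq N/2$, which is automatic when $T\geq3$, then $\varepsilon\leq r^2/N^2\leq1/4$ and hence $\gamma\leq1+2r^2/N^2$.

\begin{thm}\label{thm:gen}
For all $n>d\geq k>\ell\geq0$, with $T$ and $\gamma$ as in \eqref{eq:gamma},
\[
\gamma\,\cP(T)\subseteq\cR_{n,k,d,\ell}\subseteq\cP(T).
\]
\end{thm}

For $k=d$ we have $T=t^*$ and $\gamma=1$, so Theorem~\ref{thm:gen} contains Theorem~\ref{thm:main}. For $k<d$ it is useful when $d-k$ is small compared with $d-\ell$. For example, it locates the whole $(n,97,100,1)$ region within a factor $1.002$. It also shows that regions with many corner points are not peculiar to $k=d$.

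\begin{cor}
If $d\to\infty$ with $\ell=o(d)$ and $d-k=o(d)$, then the number of corner points of $\cR_{n,k,d,\ell}$ tends to infinity.
\end{cor}

\begin{proof}
Here $T\to\infty$ and $\gamma\to1$. In the coordinates $(x,y)=(d\bar\alpha,d^2\bar\beta)$, the vertex of $\cP(T)$ with a fixed index $t$ tends to $(t/(t-1),t)$. Fix $t\geq3$ and let $f(x,y)=(t-1)^2x+y$. In the limit, $f$ increases strictly along both edges that leave this vertex, and $\cP(T)$ lies in the wedge spanned by these edges. By Theorem~\ref{thm:gen}, every minimizer of $f$ over $\cR_{n,k,d,\ell}$ lies in the wedge, and its value is at most $\gamma$ times the value at the vertex. The minimizers therefore tend to $(t/(t-1),t)$. One of them is a corner point, and $t$ was arbitrary.
\end{proof}

\section{An $(n,k,d,\ell)$ Code Construction}\label{sec:code}
The inner bound in Theorem~\ref{thm:main} is already known \cite{SLTS,EKM}. To cover all three theorems at once, we apply standard coset coding~\cite{OW} to the moulin codes of Duursma, Li and Wang~\cite{DLW}. These have the same parameters as cascade codes~\cite{EM}. The underlying code is that of~\cite{DLW}, and the dimension count in Lemma~\ref{lem:alg} corresponds to their Proposition~4. We give a short self-contained account.

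Put $c:=d-k=r-1$ and $h:=k-\ell=N-r$. With the convention $0^0=1$, let
\[
F_m(j):=\sum_{i=0}^m c^{m-i}\binom ji=[z^m]\,\frac{(1+z)^j}{1-cz}.
\]
Let $\mathbb F$ be a sufficiently large finite field, and measure all sizes in symbols of $\mathbb F$. Split $U=\mathbb F^d$ as $U'\oplus U''$, where $U'$ is spanned by $e_1,\ldots,e_k$ and $U''$ by $e_{k+1},\ldots,e_d$. For $u\in U$ write $u=u'+u''$ accordingly, and let $u(i)$ be its $i$th coordinate. Consider the graded space
\[
\cX=\bigoplus_{m\geq0}\cX_m,\qquad \cX_m:=\bigoplus_{p=0}^m (U'')^{\otimes p}\otimes\Lambda^{m-p}U',\qquad\dim\cX_m=F_m(k).
\]
For $v\in U''$ and $\sigma\in\cX$, let $v\sigma\in\cX$ be obtained by prefixing the tensor factor $v$.

We define linear operators $\partial_u$ ($u\in U$) of degree $1$ and $\iota_i$ ($i\in[1:d]$) of degree $-1$ by recursion on $p$. For $\omega\in\Lambda U'$, put $\partial_u\omega:=u''\omega+u'\wedge\omega$. Let $\iota_i\omega$ be the contraction of $\omega$ with the $i$th coordinate if $i\leq k$, and zero if $i>k$. Then put
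\[
\partial_u(v\sigma):=u''v\sigma-v\,\partial_u\sigma,\qquad
\iota_i(v\sigma):=\begin{cases}-v\,\iota_i\sigma,&i\leq k,\\ v(i)\,\sigma,&i>k.\end{cases}
\]
Finally, define $\delta:\cX\to U\otimes\cX$ by $\delta\sigma:=\sum_{i=1}^de_i\otimes\iota_i\sigma$.

\begin{lemma}\label{lem:alg}
For all $u\in U$ and $\sigma\in\cX$,
\begin{align}
u\otimes\sigma=\delta\partial_u\sigma+(1\otimes\partial_u)\delta\sigma.\label{eq:hom}
\end{align}
If $u_1,\ldots,u_j$ are linearly independent and $j\leq k$, then the degree-$m$ part of $\cX/\sum_{i\leq j}\partial_{u_i}\cX$ has dimension $F_m(k-j)$.
\end{lemma}

Fix a \emph{mode} $m\in[1:k]$. Assign to node $i$ the vector $u_i=(1,\theta_i,\ldots,\theta_i^{d-1})$, where the $\theta_i\in\mathbb F$ are distinct. Let $\Phi$ be the space of linear functionals on $U\otimes\cX_m$ that vanish on $\delta\cX_{m+1}$. A codeword is an element $\phi\in\Phi$, and node $i$ stores its restriction to $u_i\otimes\cX_m$. We verify the three requirements in turn.

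\begin{itemize}
\item[1)] \emph{Recovery.} Let $U_0$ be the span of the vectors of $k$ nodes, so that $U=U_0\oplus U''$. By linearity it suffices to show that a codeword $\phi$ vanishing on $U_0\otimes\cX_m$ is zero. For $i>k$ and $\sigma\in(U'')^{\otimes p}\otimes\Lambda^{m-p}U'$,
\[
0=\phi(\delta(e_i\sigma))=\phi(e_i\otimes\sigma)-\sum_{g\leq k}\phi(e_g\otimes e_i\iota_g\sigma).
\]
The element $e_i\iota_g\sigma$ has $p+1$ factors from $U''$, and it is zero if $p=m$. Downward induction on $p$ shows that $\phi$ vanishes on $U''\otimes\sigma$, and hence on $U\otimes\sigma$, for every such $\sigma$.

\item[2)] \emph{Regeneration.} To repair node $j$, helper $i$ sends the restriction of $\phi$ to $u_i\otimes\partial_{u_j}\cX_{m-1}$. By Lemma~\ref{lem:alg} this takes $F_m(k)-F_m(k-1)$ symbols. The vectors of $d$ helpers span $U$, so the new node learns $\phi$ on $U\otimes\partial_{u_j}\cX_{m-1}$. By \eqref{eq:hom} it can compute $\phi(u_j\otimes\sigma)=\phi((1\otimes\partial_{u_j})\delta\sigma)$ for all $\sigma\in\cX_m$.

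\item[3)] \emph{Secrecy.} For $|\cE|=\ell$ let $\mathcal I:=\sum_{j\in\cE}\partial_{u_j}\cX$ and $\mathcal Q:=\cX/\mathcal I$. Let $\Phi_\cE$ be the space of codewords that vanish on $U\otimes\mathcal I_m$. The eavesdropper's view depends only on the coset $\phi+\Phi_\cE$.

The space $\Phi_\cE$ is dual to the cokernel of the map $\cX_{m+1}\to U\otimes\mathcal Q_m$ induced by $\delta$. By \eqref{eq:hom}, this map sends $\mathcal I_{m+1}$ into $\sum_{j\in\cE}u_j\otimes\mathcal Q_m$. By Lemma~\ref{lem:alg}, its rank is therefore at most $\ell F_m(h)+F_{m+1}(h)$. Since $F_{m+1}(h)=cF_m(h)+\binom h{m+1}$, we get
\[
\dim\Phi_\cE\geq B:=hF_m(h)-\binom h{m+1}.
\]
As $\mathbb F$ is large, there is a linear map $\mu:\Phi\to\mathbb F^B$ whose restriction to every $\Phi_\cE$ is onto. The encoder uses a key of $\dim\Phi-B$ symbols to draw $\phi$ uniformly from $\mu^{-1}(\sM)$. Then $\phi$ is uniform on $\Phi$, and $\sM=\mu(\phi)$ is uniform on every coset of $\Phi_\cE$. Thus $\sM$ is independent of the eavesdropper's view.
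\end{itemize}

The code of mode $m$ therefore has
\begin{align}
\alpha=F_m(k),\qquad\beta=F_m(k)-F_m(k-1),\qquad B=hF_m(h)-\binom h{m+1}.\label{eq:mode}
\end{align}
If $k=d$ and $m=t-1$ with $t\in[2:N]$, these are $\alpha_t$, $\beta_t$ and $B_t$. In that case $\delta$ is injective on $\cX_{m+1}=\Lambda^{m+1}U$, so $\dim\Phi=d\binom dm-\binom d{m+1}=(t-1)\binom{d+1}t$ and the key size is $R_t$. This proves the inner bounds in Theorems~\ref{thm:main} and~\ref{thm:key}. For $k<d$, the inner bound in Theorem~\ref{thm:gen} follows by space sharing from the next lemma.

\begin{lemma}\label{lem:mix}
Let $k<d$ and $t\in[2:T]$, with $T$ and $\gamma$ as in \eqref{eq:gamma}. Some nonnegative rational combination of the triples \eqref{eq:mode} for the modes $t-1$ and $k$ has $\alpha=\alpha_t$, $\beta=\beta_t$ and $B\geq B_t/\gamma$.
\end{lemma}

\section{Proof of the Converse Results}
\subsection{Domination by Two Layered Codes}\label{sec:dom}
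In this subsection $k\leq d$ is arbitrary. We begin with two reductions and some notation.
\begin{itemize}
\item[1)] \emph{Number of nodes.} Keep $d+1$ of the nodes, and repair each of them from the other $d$. This gives a $(d+1,k,d,\ell)$ code with the same $\alpha$, $\beta$, $B$ and $R$. We may thus assume that $n=d+1$ and omit the superscript $\mathcal B$. Then $N=n-\ell$.
\item[2)] \emph{Symmetry.} Run $n!$ independent copies of the code, one for each relabeling of the nodes~\cite{Tian-433}. The three requirements and the normalized rates are preserved. We may thus assume that all joint entropies of the code variables are invariant under permutations of the nodes.
\item[3)] \emph{Residual entropies.} For $j\in[1:n]$ let $\sY_j:=\sS_{\to[j+1:n]}$ be the view of an eavesdropper on the last $n-j$ nodes. In particular, $\sY_n$ is constant. Define
\[
H_j:=H(\sW_{[1:n]}|\sY_j),\qquad A_j:=H(\sW_1|\sY_j),\qquad D_j:=H(\sS_{\to j}|\sY_j).
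\]
Permutations of $[1:j]$ leave the collection $\sY_j$ unchanged. Hence $H(\sW_i|\sY_j)=A_j$ and $H(\sS_{\to i}|\sY_j)=D_j$ for all $i\leq j$.
\end{itemize}

The proof rests on two lemmas. The first says that a system with little redundancy must reveal much during a repair.

\begin{lemma}\label{lem:leak}
Let $\sY,\sW_1,\ldots,\sW_j$ be random variables on finite sets. For distinct $i,g\in[1:j]$ let $\sS_{i\to g}$ be a function of $\sW_i$. Suppose that each $\sW_g$ is a function of $(\sY,\sS_{\to g})$, where $\sS_{\to g}=(\sS_{i\to g})_{i\neq g}$. Then, for every integer $s\geq1$,
\[
\sum_{g=1}^jH(\sS_{\to g}|\sY)\geq s(s+1)H(\sW_{[1:j]}|\sY)-s(s-1)\sum_{i=1}^jH(\sW_i|\sY).
\]
\end{lemma}

The second is a comparison principle for sequences of real numbers.

\begin{lemma}\label{lem:comp}
Let $2\leq N\leq n$. Suppose that real numbers $a_j,H_j,D_j$, $j\in[N:n]$, satisfy
\begin{align}
&0<H_N\leq(N-1)a_N,\label{eq:h1}\\
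&H_j-H_{j-1}=(j-1)(a_j-a_{j-1})=D_j, &&j\in[N+1:n],\label{eq:h2}\\
&jD_j\geq s(s+1)H_j-s(s-1)ja_j, &&j\in[N:n],\ s\in[1:N-1].\label{eq:h3}
\end{align}
Then there are $s\in[1:N-1]$ and $x_s,x_{s+1}\geq0$ such that, with all sums taken over $t\in\{s,s+1\}$,
\begin{gather}
a_N=\sum_t x_t\binom{N-1}{t-1},\qquad H_N=\sum_t x_t(t-1)\binom Nt,\label{eq:c1}\\
a_n\geq\sum_t x_t\binom{n-1}{t-1},\qquad \frac{D_n}{n-1}\geq\sum_t x_t\binom{n-2}{t-2},\qquad H_n\geq\sum_t x_t(t-1)\binom nt.\label{eq:c2}
\end{gather}
\end{lemma}

We now check the hypotheses of Lemma~\ref{lem:comp}. Let $j\geq2$. Since $\sY_{j-1}=(\sY_j,\sS_{\to j})$ and $\sS_{\to j}$ is a function of $\sW_{[1:n]}$, we have $H_j-H_{j-1}=D_j$. Moreover,
\[
A_j-A_{j-1}=I(\sW_1;\sS_{\to j}|\sY_j)\stackrel{(a)}{\geq}H(\sS_{1\to j}|\sY_j)\stackrel{(b)}{\geq}\frac{H(\sS_{[1:j-1]\to j}|\sY_j)}{j-1}\stackrel{(c)}{=}\frac{D_j}{j-1}.
\]
Here $(a)$ holds because $\sW_1$ determines $\sS_{1\to j}$, and $(b)$ uses subadditivity and symmetry. Step $(c)$ holds because $\sY_j$ determines $\sW_{[j+1:n]}$, and hence the messages sent by those nodes.

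Define $a_n:=\alpha$ and $a_{j-1}:=a_j-D_j/(j-1)$. Then \eqref{eq:h2} holds. Since $A_n\leq\alpha$, the last display and downward induction give
\begin{align}
A_j\leq a_j,\qquad j\in[1:n].\label{eq:Aa}
\end{align}
Given $\sY_j$, each of the nodes $1,\ldots,j$ is determined by the messages that it receives from the other $j-1$. Lemma~\ref{lem:leak} with $\sY=\sY_j$ therefore gives
\[
jD_j\geq s(s+1)H_j-s(s-1)jA_j,
\]
and \eqref{eq:h3} follows from \eqref{eq:Aa}.

Next,
\begin{align}
B\stackrel{(a)}{=}H(\sM|\sY_N)\stackrel{(b)}{\leq}H(\sW_{[1:k-\ell]}|\sY_N)\leq\min\{H_N,\ (N-r)a_N\}.\label{eq:B}
\end{align}
Step $(a)$ is the secrecy requirement for $\cE=[N+1:n]$. Step $(b)$ holds because $\sY_N$ determines $\sW_{[N+1:n]}$ and the $k$ nodes in $[1:k-\ell]\cup[N+1:n]$ recover $\sM$. The last step uses \eqref{eq:Aa} and $k-\ell=N-r$. In particular $H_N>0$. Finally, $\sW_N$ is a function of $(\sW_{[1:N-1]},\sY_N)$, so $H_N\leq(N-1)A_N$. This proves \eqref{eq:h1}.

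Let $s$, $x_s$ and $x_{s+1}$ be given by Lemma~\ref{lem:comp}. As $D_n\leq(n-1)\beta$, we conclude that
\begin{align}
\alpha\geq\sum_t x_t\alpha_t,\qquad\beta\geq\sum_t x_t\beta_t,\qquad B\leq H_N=\sum_t x_tB_t.\label{eq:dom}
\end{align}
The view $\sY_N$ is a function of $(\sM,\sK)$, is independent of $\sM$, and is a function of $\sW_{[1:n]}$. Using these three facts in turn, we also get
\begin{align}
R\geq H(\sY_N|\sM)=H(\sY_N)=H_n-H_N\geq\sum_t x_tR_t.\label{eq:key}
\end{align}

\subsection{Proof of the Outer Bounds in Theorems \ref{thm:main} and \ref{thm:key}}
The weights $\lambda_t:=x_tB_t/H_N$ are nonnegative and sum to one. If $s=1$, then $\lambda_1=0$. By \eqref{eq:dom} and \eqref{eq:key},
\[
\Big(\frac\alpha B,\frac\beta B,\frac RB\Big)\geq\sum_{t\in\{s,s+1\},\ t\geq2}\lambda_t\,(\bar\alpha_t,\bar\beta_t,\bar R_t)
\]
in every coordinate. By Lemma~\ref{lem:poly}, replacing a point with $t>t^*$ by the point $t^*$ does not increase any coordinate. This proves both outer bounds. \hfill$\square$

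As an illustration, take $(n,k,d,\ell)=(7,6,6,1)$, where $H_7\geq B+D_7$. The inequalities \eqref{eq:h3} with $j=7$ and $s=2,3$ give
\[
6B\leq14\alpha+D_7,\qquad 12B\leq42\alpha-5D_7.
\]
The first, together with $D_7\leq6\beta$, gives $7\alpha+3\beta\geq3B$. Eliminating $D_7$ between the two gives $8\alpha\geq3B$. These are the bounds of \cite[Theorems~3 and~4]{SLTS} for this case.

\subsection{Proof of the Outer Bound in Theorem \ref{thm:gen}}
Let $t_0:=\lceil N/r\rceil\in[2:N]$. By Lemma~\ref{lem:poly} it suffices to show that $(\alpha/B,\beta/B)\in\cP(t_0)$. If $s<t_0$, this follows from \eqref{eq:dom} as above.

Suppose that $s\geq t_0$, and put $x:=a_N/\binom{N-1}{t_0-1}$. Since $d\geq N-1$, the ratio $\alpha_t/\binom{N-1}{t-1}$ is nondecreasing in $t$. So is $\beta_t/\binom{N-1}{t-1}$, because $\beta_t=(t-1)\alpha_t/d$. Hence \eqref{eq:c1} and \eqref{eq:dom} give $\alpha\geq x\alpha_{t_0}$ and $\beta\geq x\beta_{t_0}$. On the other hand, \eqref{eq:B} gives
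\[
B\leq(N-r)a_N\leq N\Big(1-\frac1{t_0}\Big)a_N=xB_{t_0}.
\]
Thus $\alpha/B\geq\bar\alpha_{t_0}$ and $\beta/B\geq\bar\beta_{t_0}$. \hfill$\square$

\section{Concluding Remarks}
For $k=d$, the tradeoff region against an eavesdropper on the repair data of $\ell$ nodes is now known for all $n$, $d$ and $\ell$. It does not depend on $n$, and nonlinear codes do not enlarge it. The gradual transition anticipated in~\cite{SLTS} takes a precise form: the $m$th corner point is present exactly as long as $\ell\leq(d-m)/m^2$.

Two problems are not settled here. The first is the exact region for $k<d$. The codes of Section~\ref{sec:code} are the natural candidates, but our converse uses the value of $k$ only in \eqref{eq:B}. The second is the weaker eavesdropper who sees only stored contents \cite[Remark~3]{EKM}. Our argument does not apply to that model, because it relies on the loss of entropy that an observed repair causes at every helper.

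\appendix[Proof of the Technical Lemmas]

\emph{Proof of Lemma~\ref{lem:poly}.} For $m\in[0:N-1]$ let
\[
\pi_m:=\binom{N-1}m\Big/\binom dm,\qquad\eta(m):=\frac{B_{m+1}}{\alpha_{m+1}}=\frac{Nm}{m+1}\,\pi_m.
\]
We have $\pi_m/\pi_{m-1}=1-\ell/(d+1-m)$, so $\pi_m$ is nonincreasing. Hence $\bar\beta_t=t/(dN\pi_{t-1})$ and $\bar R_t=(d+1)/(N\pi_{t-1})-1$ are nondecreasing. Furthermore,
\[
\eta(m)-\eta(m-1)=\frac{N\pi_{m-1}}{m(m+1)}\Big(1-\frac{\ell m^2}{d+1-m}\Big).
\]
These increments are positive and strictly decreasing for $m\in[1:t^*-1]$, and they are nonpositive for $m\geq t^*$. Since $\bar\alpha_t=1/\eta(t-1)$, the claims about $\bar\alpha_t$ and $\cP(T)$ follow.

Interpolate $\eta$ linearly on $[0,t^*-1]$ and continue it as a constant. The result is concave and nondecreasing, vanishes at $0$, and has breakpoints at $1,\ldots,t^*-1$. Each of its affine pieces $z\mapsto a+bz$ has $a,b\geq0$, and so gives an inequality $a\bar\alpha+bd\bar\beta\geq1$ that is valid on $\cP(t^*)$. For $t\in[2:t^*]$, the point $(\bar\alpha_t,\bar\beta_t)$ lies on the two distinct boundary lines given by the pieces that meet at $z=t-1$. It is therefore a corner point. \hfill$\square$

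\medskip
\emph{Proof of Lemma~\ref{lem:alg}.} We first show, by induction on the number of factors from $U''$, that
\begin{align}
\partial_u^2=0,\qquad\iota_i\partial_u+\partial_u\iota_i=u(i)\,\mathrm{id}.\label{eq:cl}
\end{align}
For $\omega\in\Lambda U'$,
\[
\partial_u^2\omega=u''u''\omega-u''(u''\omega+u'\wedge\omega)+u''(u'\wedge\omega)=0.
\]
Expanding the definition twice gives $\partial_u^2(v\sigma)=v\,\partial_u^2\sigma$, which proves the first identity.

For $i>k$ we have $\iota_i\partial_u\omega=u(i)\omega$ and $\iota_i\omega=0$. We also have $\iota_i\partial_u(v\sigma)=u(i)v\sigma-v(i)\partial_u\sigma$ and $\partial_u\iota_i(v\sigma)=v(i)\partial_u\sigma$. For $i\leq k$ the terms with the prefix $u''$ cancel, and we are left with
\begin{align*}
(\iota_i\partial_u+\partial_u\iota_i)\omega&=\iota_i(u'\wedge\omega)+u'\wedge\iota_i\omega=u(i)\omega,\\
(\iota_i\partial_u+\partial_u\iota_i)(v\sigma)&=v\,(\iota_i\partial_u+\partial_u\iota_i)\sigma.
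\end{align*}
This proves \eqref{eq:cl}. Its second identity is \eqref{eq:hom} written in coordinates.

Since $\partial_u$ is linear in $u$ and squares to zero, the operators $\partial_u$ anticommute. Let $\mathcal Q^{(j)}:=\cX/\sum_{i\leq j}\partial_{u_i}\cX$. Choose $\xi\in\mathbb F^d$ with $\xi\cdot u_j=1$ and $\xi\cdot u_i=0$ for $i<j$, and put $\iota:=\sum_i\xi(i)\iota_i$. Both $\iota$ and $\partial:=\partial_{u_j}$ anticommute with $\partial_{u_i}$ for $i<j$, so they act on $\mathcal Q^{(j-1)}$. There $\partial^2=0$ and $\iota\partial+\partial\iota=\mathrm{id}$, so the kernel of $\partial$ equals its image. Consequently
\[
\dim\mathcal Q^{(j-1)}_m=\dim\mathcal Q^{(j)}_m+\dim\mathcal Q^{(j)}_{m-1}.
\]
Each step thus divides the generating function of the dimensions by $1+z$, and that of $\mathcal Q^{(j)}$ is $(1+z)^{k-j}/(1-cz)$. \hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:mix}.} For $t=2$, mode $1$ has $\alpha=d$, $\beta=1$ and $B=\binom N2-\binom r2=(1-\varepsilon)B_2$.

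Now let $m:=t-1\geq2$. The condition $t\leq T$ gives
\begin{align}
rm\leq N-1,\qquad N-m>\ell(m^2-1).\label{eq:range}
\end{align}
Since $r\geq2$, the first inequality implies $h-1\geq r(m-1)\geq m$.

For a sequence $G$ put $(\Gamma G)(j):=rG(j-1)-cG(j)$. The generating function of $F_m$ shows that $(\Gamma F_m)(j)=\binom{j-1}m$. Likewise $(\Gamma F_k)(j)=0$ for $j\in[1:k]$. We shall approximate the sequence $L(j):=\binom{j+c}m$, for which $L(k)=\alpha_t$ and $L(k)-L(k-1)=\beta_t$. For $j\geq h$ let
\[
\nu(j):=(\Gamma L)(j)=L(j)\Big(1-\frac{rm}{j+c}\Big),\qquad w(j):=\nu(j)\Big/\binom{j-1}m.
\]
These are nonnegative by \eqref{eq:range}, because $h+c=N-1$.

With $b=j+c$ we have
\[
\nu(j)=\binom{b-1}{m-1}\frac{b-rm}m,\qquad\nu(j+1)=\binom{b-1}{m-1}\frac{b(b+1-rm)}{m(b+1-m)},
\]
and the polynomial identity
\[
b(b+1-rm)(j-m)-(b+1-m)(b-rm)j=rm(r-1)(m-1).
\]
Together they give
\begin{align}
w(j+1)-w(j)=\frac{r(r-1)\binom{j+c-1}{m-2}}{(m+1)\binom j{m+1}}.\label{eq:w}
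\end{align}
This increment is positive. It decreases with $j$, since raising $j$ by one multiplies the numerator by $1+\frac{m-2}{j+c-m+2}$ and the denominator by $1+\frac{m+1}{j-m}$.

Let $G:=w(k)F_m+yF_k$, where $y$ is chosen so that $G(k)=L(k)$. We check that $y\geq0$. This is equivalent to
\[
\Big(1-\frac{rm}d\Big)F_m(k)\leq\binom{k-1}m=F_m(k)-rF_{m-1}(k-1),
\]
that is, to $dF_{m-1}(k-1)\leq mF_m(k)$. The latter follows by adding
\[
kF_{m-1}(k-1)=\sum_{i=0}^m i\,c^{m-i}\binom ki\qquad\text{and}\qquad cF_{m-1}(k-1)\leq\sum_{i=0}^{m-1}c^{m-i}\binom ki.
\]

For $j\in[h:k]$ we have $(\Gamma G)(j)=w(k)\binom{j-1}m\geq(\Gamma L)(j)$, with equality at $j=k$. Hence $G(k-1)=L(k-1)$, and downward induction gives $G(h)\geq L(h)$.

Combine the modes $m$ and $k$ with the rational weights $w(k)$ and $y$. By \eqref{eq:mode} the result has $\alpha=\alpha_t$, $\beta=\beta_t$ and
\[
B=hG(h)-w(k)\binom h{m+1}\geq h\Big(L(h)-\frac{\nu(h)}{m+1}\Big)-\big(w(k)-w(h)\big)\binom h{m+1}.
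\]
The first term on the right equals
\[
(N-r)\binom{N-1}m\frac m{m+1}\cdot\frac{N-1+r}{N-1}=(1-\varepsilon)B_t.
\]
The difference $w(k)-w(h)$ is a sum of $\ell$ increments \eqref{eq:w}, each at most the increment at $j=h$. The subtracted term is therefore at most
\[
\frac{\ell r(r-1)}{m+1}\binom{N-2}{m-2}=\varepsilon B_t\,\frac{\ell(m-1)}{N-m}\leq\frac{\varepsilon B_t}{m+1}\leq\frac{\varepsilon B_t}3,
\]
where we used \eqref{eq:range}. Thus $B\geq(1-4\varepsilon/3)B_t$. \hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:leak}.} We combine the ordered repair bound of Duursma~\cite{Duursma} with the conditional copies of Tian \cite[Lemma~2]{Tian-kd}, a device that goes back to Zhang and Yeung~\cite{ZY}. The induction is carried out on joint entropies. For any $\sY$ that satisfies the hypothesis, put
\begin{gather*}
\mathcal H(\sY):=H(\sW_{[1:j]}|\sY),\qquad\rho(\sY):=\sum_{i=1}^jH(\sW_i|\sY)-\mathcal H(\sY),\\
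Q(\sY):=\sum_{g=1}^jH(\sS_{[g+1:j]\to g}|\sW_{[1:g-1]},\sY).
\end{gather*}
We claim that, for all such $\sY$ and all integers $s\geq0$,
\begin{align}
Q(\sY)\geq s\,\mathcal H(\sY)-\binom s2\rho(\sY).\label{eq:Q}
\end{align}
This is trivial for $s=0$.

Given $(\sW_{[1:j]},\sY)$, draw $\sZ_1,\ldots,\sZ_j$ independently, with $\sZ_i$ following the conditional law of $\sW_{[1:i-1]}$ given $(\sW_i,\sY)$. Then $(\sZ_i,\sW_i,\sY)$ has the same law as $(\sW_{[1:i-1]},\sW_i,\sY)$. The variable $\sY':=(\sY,\sZ_{[1:j]})$ again satisfies the hypothesis. By conditional independence,
\begin{align*}
\mathcal H(\sY)-\mathcal H(\sY')&=H(\sZ_{[1:j]}|\sY)-\sum_iH(\sZ_i|\sW_i,\sY)\\
&\leq\sum_iI(\sW_i;\sZ_i|\sY)=\sum_iI(\sW_i;\sW_{[1:i-1]}|\sY)=\rho(\sY).
\end{align*}
Also,
\[
\sum_iH(\sW_i|\sY')\leq\sum_iH(\sW_i|\sZ_i,\sY)=\sum_iH(\sW_i|\sW_{[1:i-1]},\sY)=\mathcal H(\sY).
\]
These two estimates give
\begin{align}
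\mathcal H(\sY')\geq\mathcal H(\sY)-\rho(\sY),\qquad\rho(\sY')\leq\rho(\sY).\label{eq:step}
\end{align}
Furthermore,
\begin{align*}
Q(\sY)&\stackrel{(a)}{=}\mathcal H(\sY)+\sum_gH(\sS_{[g+1:j]\to g}|\sW_{[1:g]},\sY)\\
&\stackrel{(b)}{\geq}\mathcal H(\sY)+\sum_{g<i}H(\sS_{i\to g}|\sW_{[1:i-1]},\sY)\\
&\stackrel{(c)}{=}\mathcal H(\sY)+\sum_{g<i}H(\sS_{i\to g}|\sZ_i,\sY)\\
&\stackrel{(d)}{\geq}\mathcal H(\sY)+Q(\sY').
\end{align*}
Step $(a)$ holds because $\sW_g$ is a function of $(\sS_{[g+1:j]\to g},\sW_{[1:g-1]},\sY)$. Step $(b)$ is the chain rule, together with the fact that $\sW_{[1:i-1]}$ determines $(\sW_{[1:g]},\sS_{[g+1:i-1]\to g})$. Step $(c)$ uses the equality of laws and the fact that $\sS_{i\to g}$ is a function of $\sW_i$. Step $(d)$ follows from further conditioning and subadditivity.

Assume \eqref{eq:Q} for $s$, and apply it to $\sY'$. With \eqref{eq:step} we obtain
\[
Q(\sY)\geq\mathcal H(\sY)+s\big(\mathcal H(\sY)-\rho(\sY)\big)-\binom s2\rho(\sY)=(s+1)\mathcal H(\sY)-\binom{s+1}2\rho(\sY).
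\]
This proves \eqref{eq:Q}.

Reversing the order of the nodes gives the same lower bound for
\[
\widetilde Q(\sY):=\sum_gH(\sS_{[1:g-1]\to g}|\sW_{[g+1:j]},\sY).
\]
Finally, split each repair into two halves, as in~\cite{SLTS}:
\begin{align*}
H(\sS_{\to g}|\sY)&=H(\sS_{[1:g-1]\to g}|\sY)+H(\sS_{[g+1:j]\to g}|\sS_{[1:g-1]\to g},\sY)\\
&\geq H(\sS_{[1:g-1]\to g}|\sW_{[g+1:j]},\sY)+H(\sS_{[g+1:j]\to g}|\sW_{[1:g-1]},\sY).
\end{align*}
Summing over $g$ yields
\[
\sum_gH(\sS_{\to g}|\sY)\geq\widetilde Q(\sY)+Q(\sY)\geq2s\,\mathcal H(\sY)-s(s-1)\rho(\sY),
\]
which is the stated inequality. \hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{lem:comp}.} Put $\rho_j:=ja_j-H_j$. By \eqref{eq:h2},
\begin{align}
\rho_j-\rho_{j-1}=a_j,\qquad j\in[N+1:n].\label{eq:rho}
\end{align}
By \eqref{eq:h1} we have $0<a_N\leq\rho_N<Na_N$. We can therefore fix $s\in[1:N-1]$ with
\[
s\rho_N\leq Na_N\leq(s+1)\rho_N.
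\]
Only this value of $s$ will be used in \eqref{eq:h3}. For $j\in[N:n]$ define
\[
p_j:=ja_j-s\rho_j=H_j-(s-1)\rho_j,\qquad q_j:=(s+1)\rho_j-ja_j=s\rho_j-H_j.
\]
(For a mixture of the layered codes $s$ and $s+1$, these count the codewords of lengths $s+1$ and $s$ that lie within the first $j$ nodes.) Then $p_N,q_N\geq0$, and
\begin{align}
ja_j=sq_j+(s+1)p_j,\qquad H_j=(s-1)q_j+sp_j.\label{eq:pq}
\end{align}
In these variables \eqref{eq:h3} becomes
\begin{align}
\zeta_j:=jD_j-s(s-1)q_j-s(s+1)p_j\geq0.\label{eq:zeta}
\end{align}
Set $x_s:=q_N/\binom Ns$ and $x_{s+1}:=p_N/\binom N{s+1}$. Then \eqref{eq:c1} is \eqref{eq:pq} at $j=N$.

For $j\in[N+1:n]$, equations \eqref{eq:h2} and \eqref{eq:rho}--\eqref{eq:zeta} give
\begin{align*}
j(p_j-p_{j-1})&=jD_j-(s-1)ja_j=(s+1)p_j+\zeta_j,\\
j(q_j-q_{j-1})&=s\,ja_j-jD_j=sq_j-\zeta_j.
\end{align*}
Since $(j-t)\binom jt=j\binom{j-1}t$ and $j-1\geq s+1$, these can be rewritten as
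\[
\frac{p_j}{\binom j{s+1}}=\frac{p_{j-1}+\zeta_j/j}{\binom{j-1}{s+1}},\qquad
\frac{q_j}{\binom js}=\frac{q_{j-1}-\zeta_j/j}{\binom{j-1}s}.
\]
Summing over $j$, we obtain
\[
p_n=x_{s+1}\binom n{s+1}+E_{s+1},\qquad q_n=x_s\binom ns-E_s,\qquad\text{where}\quad E_t:=\sum_{j=N+1}^n\frac{\zeta_j}j\cdot\frac{\binom nt}{\binom{j-1}t}.
\]
The ratio $\binom nt/\binom{j-1}t$ increases with $t$, so $0\leq E_s\leq E_{s+1}$. Hence, whenever $0\leq f(s)\leq f(s+1)$,
\[
f(s)q_n+f(s+1)p_n\geq\sum_{t\in\{s,s+1\}}x_tf(t)\binom nt.
\]
For $f(t)=t$ the left-hand side is $na_n$, and for $f(t)=t-1$ it is $H_n$, by \eqref{eq:pq}. For $f(t)=t(t-1)$ it is at most $nD_n$, by \eqref{eq:zeta}. These three choices give \eqref{eq:c2}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.
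\bibitem{Tian-kd} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes,'' arXiv:2611.40189.
\bibitem{Mohajer} S.~Mohajer, ``Information-theoretic optimality of cascade codes for $k=4$,'' arXiv:2612.31956.
\bibitem{Tian-lin} C.~Tian, ``Exact storage--repair-bandwidth tradeoff for linear exact-repair regenerating codes,'' arXiv:2612.41270.
\bibitem{PRR} S.~Pawar, S.~El~Rouayheb, and K.~Ramchandran, ``On secure distributed data storage under repair dynamics,'' in \emph{Proc. IEEE ISIT}, 2010.
\bibitem{SRK} N.~B. Shah, K.~V. Rashmi, and P.~V. Kumar, ``Information-theoretically secure regenerating codes for distributed storage,'' in \emph{Proc. IEEE GLOBECOM}, 2011.
\bibitem{TACB} R.~Tandon, S.~Amuru, T.~C. Clancy, and R.~M. Buehrer, ``Toward optimal secure distributed storage systems with exact repair,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016.
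\bibitem{YSY} F.~Ye, K.~W. Shum, and R.~W. Yeung, ``The rate region of secure exact-repair regenerating codes for 5 nodes,'' in \emph{Proc. IEEE ISIT}, 2016.
\bibitem{SLTS} S.~Shao, T.~Liu, C.~Tian, and C.~Shen, ``On the tradeoff region of secure exact-repair regenerating codes,'' arXiv:1701.03023.
\bibitem{YLSY} F.~Ye, S.~Liu, K.~W. Shum, and R.~W. Yeung, ``On secure exact-repair regenerating codes with a single Pareto optimal point,'' arXiv:1805.02989.
\bibitem{EKM} A.~Elmahdy, M.~Kleckler, and S.~Mohajer, ``Secure determinant codes for distributed storage systems,'' arXiv:2201.00313.
\bibitem{TSAVK} C.~Tian, B.~Sasidharan, V.~Aggarwal, V.~A. Vaishampayan, and P.~V. Kumar, ``Layered exact-repair regenerating codes via embedded error correction and block designs,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, pp.~1933--1947, 2015.
\bibitem{OW} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, pp.~2135--2157, 1984.
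\bibitem{DLW} I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911.
\bibitem{EM} M.~Elyasi and S.~Mohajer, ``Cascade codes for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020.
\bibitem{Tian-433} C.~Tian, ``Characterizing the rate region of the $(4,3,3)$ exact-repair regenerating codes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~32, no.~5, pp.~967--975, 2014.
\bibitem{Duursma} I.~M. Duursma, ``Shortened regenerating codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, pp.~1000--1007, 2019.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp.~1440--1452, 1998.
\end{thebibliography}

\end{document}
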